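# A Short Proof that Quay Crane Scheduling with Crane Setups is Strongly NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The quay cranes of a container terminal share one rail and incur a setup cost whenever they change assignment. In this work we consider the crane scheduling subproblem of Türkoğulları, Taşkın, Aras and Altınel (2016), in which the berth plan and crane numbers are fixed and the total setup cost is minimized. They state that it is NP-complete under general setup costs, argue this by two successive reductions, and conjecture that it is strongly NP-complete. We prove both statements with a single elementary reduction from Vertex Cover. The numbers of cranes, vessels and time intervals are part of the input. Hardness holds even if every vessel needs one crane for one interval, the waiting areas never fill up, and the setup costs are symmetric and equal to 1 or 2.

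*Keywords:* Container terminal management; crane scheduling; setup costs; strong NP-completeness; vertex cover.

## 1. Introduction

The time a container vessel spends in port depends on where and when it berths, how many quay cranes it receives, and which cranes these are. Bierwirth and Meisel (2010) survey the corresponding planning problems. We are concerned with the last decision. Since cranes cannot overtake each other, the choice made for one vessel restricts the choices for the others, and may force costly setups later on.

Park and Kim (2003) select the cranes by dynamic programming, with a state space that can be exponentially large. Lim et al. (2004), Zhu and Lim (2006) and Lee et al. (2008) give hardness results for non-crossing cranes with throughput or completion time objectives. Türkoğulları et al. (2016) study the setup cost objective under the name *crane scheduling subproblem* (CSSP). They solve it in polynomial time when the costs are symmetric and additive along the quay, and state in their Proposition 2 that it is NP-complete in general.

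Their argument has two stages. The first reduces number partitioning to an auxiliary problem in which each crane has its own budget. The second passes to a common budget by shifting the costs and raising the total crane demand by one; it does not describe how schedules carry over between the two sets of demands. Because number partitioning is only weakly NP-complete, they leave strong NP-completeness as a conjecture. Altınel et al. (2019) later report NP-completeness of the more general minimum cost noncrossing flow problem on layered networks. We could consult only the abstract of that article, which does not claim strong NP-completeness.

Our contribution is a direct proof that CSSP is NP-complete, and in the strong sense. It needs no auxiliary problem and uses only two kinds of time interval. In the first kind, the positions of the idle cranes select a set of vertices of a graph. In the second kind, a pigeonhole argument tests whether this set meets a given edge. The only outside result we use is the NP-completeness of Vertex Cover (Karp, 1972).

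The scheme of one template that selects the cover and one sequence for each edge is borrowed from hardness proofs for the shortest common supersequence problem (Maier, 1978; see also Lagoutte and Tavenas, 2013). There all sequences are compared with a single supersequence, whereas a setup cost compares only two consecutive intervals. We therefore repeat the template, and space the vessels so that the selected set cannot change between repetitions. A related problem of aligning consecutive ordered layers arises in storyline drawing; Dobler et al. (2025) prove it NP-complete with gadgets for Planar Monotone 3-SAT.

Section 2 formulates the problem. Section 3 gives the construction and the results, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Formulation of the Crane Scheduling Subproblem

We use the model of Türkoğulları et al. (2016, Section 5), which can be summarized in four assumptions:

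1. The horizon consists of $L$ intervals, separated by arrivals and departures. The vessels present in each interval and their left-to-right order are given.
2. In interval $l$, a berthed vessel $i$ must be served by exactly $g_{il}$ cranes. The other cranes are idle in waiting areas of given capacities, located before, between and after the vessels.
3. There are $K$ identical cranes, numbered $0,\dots,K-1$ from left to right. They cannot cross, so they stand in this order in every interval.
4. The *state* of a crane is the vessel it serves, or $0$ if it is idle. A change from state $i$ to state $j\ne i$ costs $c_{ij}$. Cranes are idle before the first interval and after the last.

A *schedule* consists of one placement of the cranes for each interval, subject to Assumptions 2 and 3. Its cost is the total cost of all changes of state.

**CSSP Instance:** The numbers $K$, $L$ and $V$ of cranes, intervals and vessels; the vessel orders, demands and capacities; costs $c_{ij}\in\mathbb Z^+$ for distinct $i,j\in\{0,\dots,V\}$; and a bound $C\in\mathbb Z^+$.

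**Question:** Does some schedule cost less than $C$?

## 3. The Subproblem is Strongly NP-complete

We reduce from the following NP-complete problem (Karp, 1972).

**Vertex Cover Instance:** A simple graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$, where $m\ge1$, and an integer $k$ with $1\le k\le n$.

**Question:** Does some set of at most $k$ vertices meet every edge?

### 3.1. Construction of the Instance

Set
$$M=k+1,\qquad K=(2n+1)M,\qquad L=2m+1 .$$
Thus the last crane has number $K-1=2nM+k$.

Every vessel stays for one interval and needs one crane. Some vessels are *marked*. A *row with distances* $d_1,\dots,d_r$ is a line of vessels that begins and ends with a marked one and has $r+1$ marked vessels in all, with $d_j-1$ unmarked vessels between the $j$th marked vessel and the next. We use two kinds of row:

- The **vertex row** has $n$ distances, all equal to $2M$.
- The **row of the edge** $e=\{u,v\}$ has $2n-1$ distances, all equal to $M$ except for $d_{2u-1}=d_{2v-1}=M+1$.

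Each odd interval holds a new copy of the vertex row, and interval $2h$ holds the row of $e_h$. Each row has at most $K$ vessels. We berth them far enough apart that every waiting area can hold all $K$ cranes; a quay of $(K+1)^2$ unit sections suffices.

Let $V$ be the total number of vessels. For distinct vessels $i$ and $j$ put
$$c_{0i}=c_{i0}=1,\qquad 
c_{ij}=\begin{cases}1&\text{if $i$ and $j$ are both marked and berth in consecutive intervals,}\\ 2&\text{otherwise.}\end{cases}$$
Finally, let $C=2V-2m(n+1)+1$.

### 3.2. Correctness of the Reduction

Cranes $z_0<\dots<z_r$ can serve the marked vessels of a row with distances $d_1,\dots,d_r$ if and only if
$$z_j-z_{j-1}\ge d_j\qquad j=1,\dots,r. \tag{1}$$
Indeed, the $d_j-1$ unmarked vessels in between need that many of the intermediate cranes, and all surplus cranes can wait.

We call a set of cranes satisfying (1) a *vertex pattern* if the row is the vertex row, and an *$e$-pattern* if it is the row of $e$. A vertex pattern $X=\{x_0<\dots<x_n\}$ selects the vertex set
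$$S(X)=\{\,i : x_i-x_{i-1}>2M\,\}.$$

The bound $C$ will force each vertex pattern in a schedule to be contained in the patterns of the neighboring intervals. The first proposition describes what such a containment means.

**Proposition 1.** *Let $e$ be an edge of the graph.*

*(a) An $e$-pattern contains at most one vertex pattern.*

*(b) A vertex pattern $X$ is contained in some $e$-pattern if and only if $S(X)$ meets $e$.*

*Proof.* See the Appendix. □

Part (a) carries one vertex set through the whole horizon, and part (b) tests it against each edge. This yields the main result.

**Proposition 2.** *CSSP is strongly NP-complete. It remains so if every vessel needs one crane for one interval, every waiting area can hold all cranes, and the costs are symmetric with values in $\{1,2\}$.*

*Proof.* See the Appendix. □

Figure 1 shows the construction for the path with edges $\{1,2\}$ and $\{2,3\}$ and $k=1$, so that $M=2$ and $K=14$.

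```
crane             0  1  2  3  4  5  6  7  8  9 10 11 12 13
1  vertex row     X  o  o  o  X  o  o  o  .  X  o  o  o  X
2  edge {1,2}     X  o  o  .  X  o  X  o  o  X  o  X  o  X
3  vertex row     X  o  o  o  X  o  o  o  .  X  o  o  o  X
4  edge {2,3}     X  o  X  o  X  o  o  X  o  X  o  o  .  X
5  vertex row     X  o  o  o  X  o  o  o  .  X  o  o  o  X
```

Figure 1: The schedule for the cover $\{2\}$. A crane serves a marked vessel (X), serves an unmarked vessel (o), or is idle (.).

The result does not depend on the conventions in Assumption 4. Omitting the initial or final setups changes the cost of every schedule of our instance by the same constant. One might also charge $c_{ij}$ instead of $c_{i0}+c_{0j}$ when a crane is idle between vessels $i$ and $j$; in our instance both amounts are then 2.

## 4. Conclusions

One reduction from Vertex Cover shows that CSSP is strongly NP-complete, as Türkoğulları et al. (2016) conjectured. Hence it has no pseudo-polynomial algorithm unless P = NP. Our costs are symmetric and, having values 1 and 2, satisfy the triangle inequality. So, unless P = NP, the additivity condition in their polynomial special case cannot be weakened to the triangle inequality. The reduction uses two different cost values, and it does not settle the case in which all setups cost the same.

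## APPENDIX: Proofs of Propositions 1 and 2

**Proposition 1.** *Let $e$ be an edge of the graph. (a) An $e$-pattern contains at most one vertex pattern. (b) A vertex pattern $X$ is contained in some $e$-pattern if and only if $S(X)$ meets $e$.*

*Proof.* (a) Cut the cranes into blocks $0,\dots,2n$, each of $M$ consecutive cranes. A vertex pattern $X$ satisfies
$$2iM\le x_i\le K-1-2(n-i)M=2iM+k,$$
so $x_i$ lies in block $2i$. An $e$-pattern $Y$ has at most one element in each block, since its elements are at least $M$ apart. Hence, if $X\subseteq Y$, then $x_i$ is the unique element of $Y$ in block $2i$.

(b) Call $[x_{i-1},x_i]$ *gap $i$*. Suppose that we insert one point into every gap except gap $w$. This leaves $2n-1$ segments, which we call *steps* and number from the left. Gap $i$ consists of steps $2i-1$ and $2i$ if $i<w$, of step $2i-1$ alone if $i=w$, and of steps $2i-2$ and $2i-1$ if $i>w$. Thus, whatever $w$ is,
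$$\text{step } 2i-1 \text{ lies in gap } i. \tag{2}$$

First, let $Y\supseteq X$ be an $e$-pattern. The elements of $X$ occupy all even blocks, so the other $n-1$ elements of $Y$ lie in distinct odd blocks. Block $2i-1$ is inside gap $i$, so $Y$ arises from $X$ by inserting one point into every gap except one, say gap $w$. The edge $e$ has an end $u\neq w$. Gap $u$ consists of two steps of length at least $M$, and by (2) one of them has length at least $d_{2u-1}=M+1$. Hence $u\in S(X)$.

Conversely, let $e=\{u,v\}$ with $u\in S(X)$. Insert a point into every gap except gap $v$, so that each even step has length exactly $M$. By (2), step $2i-1$ has length $x_i-x_{i-1}-M$ for $i\ne v$. This is at least $M$, and at least $M+1$ for $i=u$. Step $2v-1$ is a whole gap, so its length is at least $2M\ge M+1$. The resulting set is an $e$-pattern containing $X$. □

**Proposition 2.** *CSSP is strongly NP-complete. It remains so if every vessel needs one crane for one interval, every waiting area can hold all cranes, and the costs are symmetric with values in $\{1,2\}$.*

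*Proof.* i. *Membership in NP.* A schedule is determined by the number of cranes in each waiting area in each interval. These numbers give the range of consecutive cranes at every vessel and waiting area. The number of cranes moving from one place to another is the size of the intersection of two such ranges. Feasibility and cost can therefore be checked in polynomial time, even if the data are written in binary.

ii. *Hardness.* The instance of Section 3.1 satisfies the stated restrictions. It has $K=O(n^2)$ and $V\le KL$, so it can be written in unary in polynomial time.

Consider a schedule, and let $R_l$ be the set of cranes serving marked vessels in interval $l$. Each vessel is joined by a crane once and left by it once. Charge one unit for each of these $2V$ events. Every setup costs exactly what it is charged, except that a direct move between two marked vessels costs one unit less. The cost of the schedule is therefore
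$$2V-\sum_{l=1}^{2m}|R_l\cap R_{l+1}|.$$
In each term one of the two sets is a vertex pattern, which has $n+1$ elements. So the cost is less than $C=2V-2m(n+1)+1$ if and only if every term equals $n+1$, that is,
$$R_{2h-1}\subseteq R_{2h}\supseteq R_{2h+1}\qquad h=1,\dots,m. \tag{3}$$

First, let $S$ be a vertex cover with $|S|\le k$. The numbers $x_i=2iM+|S\cap\{1,\dots,i\}|$, $i=0,\dots,n$, are at most $K-1$ and form a vertex pattern $X$ with $S(X)=S$. Use $X$ in every odd interval. In interval $2h$ use an $e_h$-pattern containing $X$, which exists by Proposition 1(b). This schedule satisfies (3).

Conversely, let a schedule satisfy (3). By Proposition 1(a), all odd intervals use the same vertex pattern $X$. By Proposition 1(b), $S(X)$ meets every edge. Finally,
$$2nM+|S(X)|\le x_n-x_0\le K-1=2nM+k,$$
so $S(X)$ is a vertex cover with at most $k$ vertices. □
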